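# A DIRECT PROOF OF THE SECOND ORDER CONDITIONS FOR PARTIALLY POLYHEDRIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the second order conditions of Bonnans and Zidani for problems with a polyhedric constraint $x\in K_X$ and a constraint $G(x)\in K_Y$, where $K_Y$ is closed and convex. The hypotheses are the original ones: $C^2$ data on Banach spaces, Robinson's condition, and the strict semilinearized qualification condition. The necessary condition, including its curvature term, is obtained by evaluating the cost along one arc. Neither duality nor a chain rule for second order tangent sets is needed. The characterization of quadratic growth follows when the decision space is Hilbert, $K_Y$ is a polyhedron, and the Hessian of the Lagrangian is a Legendre form. In that case the method also proves their sensitivity theorem, which assumes in addition the second order sufficient condition and convergence of approximate solutions.

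**AMS Subject Classification:** Primary 49K27, Secondary 49K40, 90C31, 90C46.

**Keywords.** Second order optimality conditions, polyhedricity, strict qualification, quadratic growth, Legendre forms, sensitivity analysis.

## 1. Introduction

This paper is concerned with the main result of Bonnans and Zidani [3], which consists of a second order necessary condition [3, Thm 2.7] and the resulting characterization of quadratic growth [3, Thm 2.10]. We prove both at full strength. For the necessary condition, our only tools are Baire's theorem and elementary differential calculus.

Curvature terms in necessary conditions go back to Kawasaki [10] and Cominetti [5]. The proof in [3] specializes Cominetti's theorem; see also [2, Section 3.2]. That route requires an open mapping theorem for convex multifunctions, Robinson's stability theorem [14], a chain rule for second order tangent sets, and strong duality for an auxiliary convex problem. Strict qualification enters only afterwards, to make the multiplier unique and to approximate critical directions.

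Our simplification is to use strict qualification earlier. It supplies a correction that cancels the second order error in the constraint and is annihilated by the multiplier. One convex combination inserts this correction into a parabolic arc, and the cost along the resulting arc gives the required inequality. This removes the chain rule, the auxiliary problem and the duality theorem. The one feasibility estimate that remains is proved in full, by a single iteration.

Polyhedricity is due to Mignot [13] and Haraux [8], and the closest later results are those of Wachsmuth. In [16, Thm 5.4], see also [17, Section 2.3], he obtains the condition without curvature term when both sets are polyhedric and a stronger strict qualification condition holds. In [17] he treats finitely many nonlinear constraints without strict qualification, using a stronger form of polyhedricity and the dual conditions of [2]. Neither result covers a general convex set $K_Y$. Christof and Wachsmuth [4] give short proofs of conditions expressed through a curvature functional of the whole feasible set, which must then be computed for the given constraints.

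Several of our ingredients are classical. Lemma 2.3 is Robinson's estimate, and its proof merges the Baire argument for convex open mapping theorems [18], [9, Section 7.2.2] with the Lyusternik-Graves iteration [7]. Moving along arcs on which the multiplier vanishes is a familiar device when there is no curvature term; compare [6, 11, 12]. That a tangent vector may be added to a second order tangent vector is also known [5]. The density argument and the use of Legendre forms follow [3]. No result of these papers is assumed below.

Section 2 contains the complete proof of the main result. Section 3, which is not needed for it, applies the same estimate to sensitivity analysis.

**Notations.** For a convex set $M$ containing $0$, let $\mathcal R(M):=\mathbb R_+M$ be its cone of feasible directions at $0$, and $T(M):=\overline{\mathcal R(M)}$ its tangent cone. Equivalently, $k\in T(M)$ iff $M$ contains an arc $tk+o(t)$. Arcs are defined for small $t>0$ and need not be continuous. The support function of a set $E$ is $\sigma(\lambda,E):=\sup_{w\in E}\langle\lambda,w\rangle$, with $\sup\emptyset=-\infty$. A polyhedron is a finite intersection of closed half-spaces. The value and the solution set of a problem $(P)$ are written $\mathrm{val}(P)$ and $S(P)$.

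## 2. Abstract second order conditions

Consider the problem

$$(AP)\qquad \mathrm{Min}_x\ f(x);\quad x\in K_X;\quad G(x)\in K_Y,$$

where $K_X\subset X$ and $K_Y\subset Y$ are closed convex sets in Banach spaces, and $f:X\to\mathbb R$ and $G:X\to Y$ are of class $C^2$. We study a feasible point $x_0$. After translations, we may assume that

$$x_0=0,\qquad G(0)=0,\qquad f(0)=0.$$

Put $A:=DG(0)$ and $K:=K_X\times K_Y$, so that $T(K)=T(K_X)\times T(K_Y)$. The *critical cone* is

$$C:=\{h\in X;\ (h,Ah)\in T(K),\ Df(0)h\le 0\}.$$

A *Lagrange multiplier* is a pair $p=(q,\lambda)\in X^*\times Y^*$ that is nonpositive on $T(K)$ and satisfies

$$Df(0)h=-\langle p,(h,Ah)\rangle\quad\text{for all }h\in X.$$

Given a multiplier, let $Q(h):=D^2f(0)(h,h)+\langle\lambda,D^2G(0)(h,h)\rangle$ be the Hessian of the Lagrangian. The definitions and Taylor's formula give

$$h\in C\iff (h,Ah)\in T(K)\cap p^\perp, \tag{2.1}$$

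$$f(x)=\tfrac12Q(x)-\langle p,(x,G(x))\rangle+o(\|x\|^2). \tag{2.2}$$

**DEFINITION 2.1.** *The set $K_X$ is polyhedric at $0$ if $T(K_X)\cap q^\perp=\overline{\mathcal R(K_X)\cap q^\perp}$ for every $q\in X^*$ that is nonpositive on $K_X$.*

Polyhedricity will be needed only at this point. Set

$$F(x,y):=G(x)-y,\qquad B(x,y):=Ax-y,\qquad K_0:=(K_X\cap q^\perp)\times\big(T(K_Y)\cap\lambda^\perp\big).$$

Then $B=DF(0)$, and the zeros of $F$ in $K$ are the pairs $(x,G(x))$ with $x$ feasible. Since $q$ and $\lambda$ are separately nonpositive on $T(K_X)$ and $T(K_Y)$, we have

$$T(K_0)\subset T(K)\cap p^\perp,\quad\text{with equality if $K_X$ is polyhedric at $0$.} \tag{2.3}$$

In this notation, Robinson's condition and the *strict semilinearized qualification condition* of [3] read

$$(CQ)\quad 0\in\operatorname{int}BK,\qquad\qquad (CQA)\quad 0\in\operatorname{int}BK_0.$$

As in [3], condition (CQA) refers to a multiplier $p$, which enters through $K_0$. There is no ambiguity in its choice (compare [15]).

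**LEMMA 2.2.** *If a multiplier $p$ satisfies (CQA), then it is the only multiplier.*

*Proof.* Let $p'=(q',\lambda')$ be a multiplier. Then $q'-q=A^*(\lambda-\lambda')$, so that for $k\in K_0$,

$$\langle\lambda-\lambda',Bk\rangle=\langle p'-p,k\rangle=\langle p',k\rangle\le0.$$

Thus $\lambda-\lambda'$ is nonpositive on a neighborhood of $0$. Hence $\lambda'=\lambda$ and $q'=q$. □

**LEMMA 2.3.** *Let $Z$ and $Y$ be Banach spaces, let $M\subset Z$ be a closed convex set containing $0$, and let $\Phi:Z\to Y$ be of class $C^1$ with $\Phi(0)=0$. Suppose that $B:=D\Phi(0)$ satisfies $0\in\operatorname{int}BM$. Then there is $c>0$ such that, for each $z\in M$ close enough to $0$, some $\hat z\in M$ satisfies*

$$\Phi(\hat z)=0,\qquad\|\hat z-z\|\le c\|\Phi(z)\|.$$

*Proof.* Let $M_1:=\{k\in M;\ \|k\|\le1\}$ and $E:=\overline{BM_1}$. Since $\mathcal R(M_1)=\mathcal R(M)$, the sets $nE$, $n\ge1$, cover $Y$. By Baire's theorem $E$ has an interior point $y$. As $E$ is convex and contains $-y/n$ for some $n$, it contains a closed ball around $0$, say of radius $8\delta$. Choose $r\in(0,1]$ such that

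$$\|Bz\|\le\delta\quad\text{and}\quad\|D\Phi(z)-B\|\le\delta\qquad\text{whenever }\|z\|\le r. \tag{2.4}$$

Suppose that $z\in M$ and $s>0$ satisfy

$$\|\Phi(z)\|\le8\delta s,\qquad\|z\|+4s\le r. \tag{2.5}$$

Then $-\Phi(z)/s\in E$, so there is $k\in M_1$ with $\|\Phi(z)+sBk\|\le\delta s$. The point $z':=(1-s)z+sk$ lies in $M$, and $\|z'-z\|\le2s$. By (2.4) and the mean value inequality,

$$\|\Phi(z')\|\le\|\Phi(z)+sBk\|+s\|Bz\|+\delta\|z'-z\|\le4\delta s.$$

Hence $(z',s/2)$ satisfies (2.5) again. Repeating the construction, with steps of length at most $2s,s,s/2,\dots$, we converge to a zero $\hat z\in M$ of $\Phi$ with $\|\hat z-z\|\le4s$.

If $z$ is close to $0$ and $\Phi(z)\ne0$, we may start with $s=\|\Phi(z)\|/(8\delta)$, which gives $c=1/(2\delta)$. If $\Phi(z)=0$, take $\hat z=z$. □

For $h\in C$, the second order tangent set to $K_Y$ in the direction $Ah$ is

$$\mathcal T(h):=\{w\in Y;\ K_Y\text{ contains an arc }tAh+\tfrac12t^2w+o(t^2)\}.$$

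**THEOREM 2.4** ([3, Thm 2.7]). *Let $0$ be a local minimum of (AP) at which $K_X$ is polyhedric, (CQ) holds, and (CQA) holds with multiplier $p=(q,\lambda)$.*

(i) *The set $C\cap\mathcal R(K_X)$ is dense in $C$, and each of its elements satisfies*

$$Q(h)-\sigma(\lambda,\mathcal T(h))\ge0. \tag{2.6}$$

(ii) *If $h\mapsto\sigma(\lambda,\mathcal T(h))$ is lower semicontinuous on $C$, then (2.6) holds throughout $C$.*

(iii) *If $K_Y$ is a polyhedron, then $Q\ge0$ on $C$.*

*Proof.* (i) *Step a: density.* Let $h\in C$. By (2.1) and (2.3), $K_0$ contains an arc $t(h,Ah)+o(t)$, whose image under $B$ is $o(t)$. Lemma 2.3, with $M=K_0$ and $\Phi=B$, moves this arc by $o(t)$ into $K_0\cap\ker B$. The new arc has the form $t(h_t,Ah_t)$ with $h_t\to h$. Clearly $h_t\in\mathcal R(K_X)$, and $h_t\in C$ by (2.1) and (2.3).

*Step b: the inequality.* Let $h\in C\cap\mathcal R(K_X)$ and $w\in\mathcal T(h)$. We must show that $Q(h)\ge\langle\lambda,w\rangle$. By the choice of $h$ and $w$, the set $K$ contains an arc

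$$\gamma(t)=\big(th,\ tAh+\tfrac12t^2w+o(t^2)\big).$$

Along it, $F(\gamma(t))=t^2e+o(t^2)$, where $e:=\frac12\big(D^2G(0)(h,h)-w\big)$.

By (CQA) there is $k\in\mathcal R(K_0)$ with $Bk=-e$. By (2.3), $\langle p,k\rangle=0$ and $K$ contains an arc $\kappa(\tau)=\tau k+o(\tau)$. Being convex, $K$ also contains

$$z(t):=(1-t^{3/2})\,\gamma(t)+t^{3/2}\,\kappa(t^{1/2})=\gamma(t)+t^2k+o(t^2),$$

where we used $\gamma(t)=O(t)$. Therefore $F(z(t))=t^2(e+Bk)+o(t^2)=o(t^2)$.

Lemma 2.3, with $M=K$ and $\Phi=F$, now gives feasible points $x(t)$ such that

$$\big(x(t),G(x(t))\big)=t(h,Ah)+\tfrac12t^2(0,w)+t^2k+o(t^2).$$

Since $p$ annihilates both $(h,Ah)$ and $k$, local minimality and (2.2) yield

$$0\le f(x(t))=\tfrac12t^2\big(Q(h)-\langle\lambda,w\rangle\big)+o(t^2).$$

This proves (2.6).

(ii) For $h\in C$ and $h_t$ as in Step a,

$$Q(h)=\lim Q(h_t)\ge\liminf\sigma(\lambda,\mathcal T(h_t))\ge\sigma(\lambda,\mathcal T(h)).$$

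(iii) The polyhedron $K_Y$ coincides with $T(K_Y)$ near $0$, so $0\in\mathcal T(h)$ for every $h\in C$. By (i), the continuous function $Q$ is nonnegative on a dense subset of $C$, hence on $C$. □

We turn to the characterization of quadratic growth.

**DEFINITION 2.5.** *A quadratic form $Q$ on a Hilbert space is a Legendre form if it is weakly sequentially lower semicontinuous, and if $h_n\rightharpoonup h$ together with $Q(h_n)\to Q(h)$ implies $h_n\to h$.*

**DEFINITION 2.6.** *Quadratic growth holds at $0$ if there is $\alpha>0$ such that $f(x)\ge\alpha\|x\|^2$ for all feasible $x$ near $0$.*

Allowing a remainder $o(\|x\|^2)$, as in [3], gives the same notion.

**THEOREM 2.7** ([3, Thm 2.10]). *In addition to the hypotheses of Theorem 2.4, let $X$ be a Hilbert space, $K_Y$ a polyhedron, and $Q$ a Legendre form. Then quadratic growth holds at $0$ iff*

$$Q(h)>0\quad\text{for all }h\in C\setminus\{0\}. \tag{2.7}$$

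*Proof.* If quadratic growth holds, apply Theorem 2.4(iii) to the cost $f-\alpha\|\cdot\|^2$, which has the same multiplier and critical cone. We obtain $Q(h)\ge2\alpha\|h\|^2$ on $C$.

Conversely, suppose that (2.7) holds and quadratic growth fails. Take feasible $x_n\to0$, $x_n\neq0$, with $f(x_n)\le\|x_n\|^2/n$. Along a subsequence, $e_n:=x_n/\|x_n\|\rightharpoonup e$. Divide this inequality and the inclusion $(x_n,G(x_n))\in T(K)$ by $\|x_n\|$. Since the closed convex cone $T(K)$ is weakly closed, we get $e\in C$ in the limit. As $p\le0$ on $K$, (2.2) gives $\limsup Q(e_n)\le0$. Hence

$$0\le Q(e)\le\liminf Q(e_n)\le\limsup Q(e_n)\le0. \tag{2.8}$$

The Legendre property yields $e_n\to e$. Thus $\|e\|=1$ and $Q(e)=0$, contrary to (2.7). □

## 3. Sensitivity analysis

The proof of [3, Thm 3.2] relies on three propositions of Bonnans and Cominetti [1]. We keep their scheme of upper and lower estimates, but use only Section 2. Consider

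$$(AP_u)\qquad\mathrm{Min}_x\ f(x,u);\quad x\in K_X;\quad G(x,u)\in K_Y,$$

where $u$ lies in a Banach space and $f,G$ are of class $C^2$. We translate the reference point to $(x,u)=(0,0)$, with $f(0,0)=0$ and $G(0,0)=0$, and use the notation of Section 2 for $(AP_0)$. Fix a path $u(t)=tu_1+\frac12t^2u_2+o(t^2)$, and write $v(t):=\mathrm{val}(AP_{u(t)})$.

With $\mathcal L:=f+\langle\lambda,G\rangle$ and all derivatives taken at $(0,0)$, set

$$a:=D_u\mathcal L\,u_1,\qquad d(h):=DG\,(h,u_1),\qquad J(h):=D_u\mathcal L\,u_2+D^2\mathcal L\big((h,u_1),(h,u_1)\big).$$

Note that $J-Q$ is continuous and affine. The first and second order subproblems are

$$(LP)\quad\mathrm{Min}_h\ Df\,(h,u_1);\ \ (h,d(h))\in T(K),\qquad\qquad(SP)\quad\mathrm{Min}_{h\in S(LP)}\ J(h).$$

**THEOREM 3.1** ([3, Thm 3.2]). *Let $X$ be a Hilbert space, $K_X$ polyhedric at $0$, and $K_Y$ a polyhedron. Suppose that (CQA) and (2.7) hold and that $Q$ is a Legendre form. Suppose also that there are points $x(t)\to0$, feasible for $(AP_{u(t)})$, with $f(x(t),u(t))=v(t)+o(t^2)$. Then:*

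(a) $v(t)=t\,\mathrm{val}(LP)+\frac12t^2\,\mathrm{val}(SP)+o(t^2)$.

(b) *$x(t)=O(t)$, and every weak limit point of $x(t)/t$ as $t\downarrow0$ is a strong limit point and solves (SP). If $S(SP)=\{\bar h\}$, then $x(t)=t\bar h+o(t)$.*

Polyhedricity is implicit in the statement in [3], whose proof uses it through [3, Thm 2.7].

*Proof.* The cost of (LP) equals $a-\langle p,(h,d(h))\rangle$. By (CQA) there is $(h,y)\in\mathcal R(K_0)$ with $B(h,y)=-D_uG\,u_1$, that is, $y=d(h)$. With (2.3), this shows that

$$\mathrm{val}(LP)=a,\qquad S(LP)=\{h;\ (h,d(h))\in T(K_0)\}\ne\emptyset.$$

As $t\downarrow0$ and $th\to0$, Taylor's formula gives

$$f(th,u(t))=ta+\tfrac12t^2J(h)-\big\langle p,\big(th,G(th,u(t))\big)\big\rangle+o(t^2+\|th\|^2). \tag{3.1}$$

Put $V(t):=2(v(t)-ta)/t^2$.

*Step a: upper estimate.* The iteration in Lemma 2.3 uses $\Phi$ only through (2.4) and (2.5). It therefore applies to $M=K_0$ and $\Phi_u(x,y):=G(x,u)-y$, with $\delta$ and $r$ independent of small $u$.

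Let $h\in S(LP)$. Then $K_0$ contains an arc $t(h,d(h))+o(t)$, on which $\Phi_{u(t)}$ is $o(t)$. After a correction of size $o(t)$ within $K_0$, we have $\Phi_{u(t)}=0$ on this arc. Since $K_Y$ is a polyhedron, the points of $K_0$ near $0$ belong to $K$, so the corrected arc is feasible. Moreover $p$ vanishes on it. By (3.1), $\limsup V(t)\le J(h)$, and therefore

$$\limsup_{t\downarrow0}V(t)\le\mathrm{val}(SP)<+\infty. \tag{3.2}$$

*Step b: lower estimate.* Put $h_t:=x(t)/t$. Feasibility, (3.2) and (3.1) give

$$\big(x(t),G(x(t),u(t))\big)\in T(K),\qquad f(x(t),u(t))\le ta+O(t^2), \tag{3.3}$$

$$J(h_t)\le V(t)+o(1+\|h_t\|^2). \tag{3.4}$$

Suppose that $\|h_t\|\to\infty$ along a sequence $t\downarrow0$. We may assume that $e_t:=h_t/\|h_t\|\rightharpoonup e$. Since $t=o(\|x(t)\|)$, dividing (3.3) by $\|x(t)\|$ gives $e\in C$. Dividing (3.4) by $\|h_t\|^2$ gives $\limsup Q(e_t)\le0$. This contradicts (2.7), exactly as in (2.8). Hence $x(t)=O(t)$.

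Now let $h_t\rightharpoonup\bar h$ along a sequence $t\downarrow0$. Dividing (3.3) by $t$ gives $\bar h\in S(LP)$. Along this sequence, (3.4) and (3.2) yield

$$\mathrm{val}(SP)\le J(\bar h)\le\liminf J(h_t),\qquad J(h_t)\le V(t)+o(1)\le\mathrm{val}(SP)+o(1).$$

Thus $\bar h\in S(SP)$, and both $V(t)$ and $J(h_t)$ tend to $J(\bar h)=\mathrm{val}(SP)$. Consequently $Q(h_t)\to Q(\bar h)$, and $h_t\to\bar h$ by the Legendre property. Every sequence $t\downarrow0$ has a subsequence of this kind, which proves (a) and (b). □

## 4. Conclusion and possible extensions

The proof separates the roles of the hypotheses. In the derivation of (2.6), condition (CQA) cancels the residual of order $t^2$ and (CQ) removes the remaining $o(t^2)$. Polyhedricity is used in Theorem 2.4 only for the density statement. Since the abstract theorems are unchanged, so are their applications to elliptic control problems in [3, Section 4].

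Step b of Theorem 2.4 also applies to any $h\in C$ and any arc $t(h,Ah)+\frac12t^2\omega+o(t^2)$ in $K$. Under (CQ) and (CQA), it gives $Q(h)\ge\langle p,\omega\rangle$ at a local minimum, which is the condition with both curvature terms. The argument does not replace duality when only (CQ) holds, because the multiplier may then have to depend on the direction [17, Section 5.1].
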